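# Lookahead Moves the Detection Boundary of Watermarks for Large Language Models Under Human Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarks allow text from a large language model (LLM) to be recognized after human edits, provided that enough signal remains. Suppose that a fraction $n^{-p}$ of $n$ tokens stays watermarked and that each next-token distribution is at distance $n^{-q}$ from a point mass. Li, Ruan, Wang, Long and Su showed that the pivotal statistics of the Gumbel-max watermark have detection boundary $q+2p=1$. We ask how this boundary depends on how far ahead the decoder looks. We construct an unbiased decoder that looks $L=n^\ell$ tokens ahead within the hash window and requires no change to the verifier. It moves the boundary to
$$\max\{p+q,\ 2p+(q-\ell)_+\}=1.$$
We prove that no unbiased watermark with the same lookahead does better, whatever its key, memory or detector. Our bounds determine the required text length up to universal constants. Lookahead divides this length by $L$, until it reaches the length needed by a verifier who knows the model. Finally, we find the optimal boundary when the editor keeps a few short passages and overwrites everything else. The same decoder attains it.

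## 1 Introduction

Watermarking lets the provider of an LLM identify its outputs by coupling the sampled tokens to a secret key [1, 11]. The verifier usually has the key but neither the model nor the prompt. Its task is hardest when the model is nearly deterministic and the text has been heavily edited.

Li et al. [13] quantified this difficulty for the Gumbel-max watermark [1]. Let a fraction $\varepsilon\asymp n^{-p}$ of the tokens retain the watermark, and let the top token at each step have probability $1-\Delta$, with $\Delta\asymp n^{-q}$. Their truncated goodness-of-fit test, Tr-GoF, succeeds if $q+2p<1$. Every test based on the pivotal statistics fails if $q+2p>1$. The same line appears for the maximal coupling watermark [15]. Moreover, on unedited text, Gumbel-max is nearly optimal among schemes that select each token from the current next-token distribution [12]. These results suggest that the line is a limit of watermarking itself.

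The provider, however, has a resource that these schemes leave unused. With a context window of $m$ tokens, each token enters $m+1$ of the hash values that the verifier reads. Gumbel-max selects the token using only the first of them. When the model is nearly deterministic, the following tokens are predictable, so the other $m$ values can be predicted too. This raises the question studied here: *how much robustness to edits can be gained by looking $L$ tokens ahead?*

### 1.1 Our Contributions

We answer this question when the mass $\Delta$ is spread over tokens of probability at most $\Delta/k$. The setting of [13] is $k=1$, and ordinary decoders have $L=1$. The answer is governed by
$$\Psi=\min\{\,n\varepsilon\Delta,\ \ n\varepsilon^2\Delta kL,\ \ n\varepsilon^2k\,\}.\tag{1}$$

**A limit for every watermark with bounded lookahead.** For every unbiased decoder with lookahead $L$ and every test, the worst-case Type I and Type II errors sum to at least $1-3\sqrt\Psi$. The key may be arbitrary, the decoder may have unlimited memory, and the test may use the entire key and text.

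**An optimal decoder for the existing verifier.** We introduce the *rollout decoder*, which is exactly unbiased and equals Gumbel-max when $L=1$. It permits detection whenever $\Psi\to\infty$. The unmodified Tr-GoF test succeeds whenever $\Psi/\log\log n\to\infty$. For $k\asymp n^\alpha$ and $L\asymp n^\ell$, the optimal boundary is therefore
$$\max\{p+q,\ 2p+(q-\ell)_+-\alpha\}=1.\tag{2}$$

**The boundary when passages are overwritten.** The gain persists when the editor keeps a few passages and replaces the rest by unrelated text. We determine the optimal boundary in this model as well. It has additional linear pieces, indexed by the number of non-top tokens in the most informative passages.

### 1.2 Related Work

Blanchet et al. [3] extended [13] to growing vocabularies and obtained the boundary $\max\{p+q,2p+q-\alpha\}=1$ for Gumbel-max pivots. This is the case $\ell=0$ of (2). The lower bound of Lattimore [12] covers decoders that see fresh randomness and the current next-token distribution. Neither result allows lookahead.

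Several constructions use future tokens. WaterMax [6] and the scheme of Bahri and Wieting [2] select among sampled continuations by their hash scores. Biased green-list watermarks for diffusion models [7, 10] credit a candidate token for later windows that contain it, and our decoder shares this idea. The closest work is TTMark [4], which watermarks disjoint pairs of tokens without bias. It derives a $\sqrt2$ gain in $z$-score under a linear approximation and reports substantial empirical gains. Its verifier must search for the alignment of the pairs after edits. To our knowledge, no earlier work determines the optimal gain as a function of lookahead, or the detection boundary that lookahead permits.

The advantage of knowing a source in advance is classical in coding with side information [5], which Guo et al. [8] apply to multi-bit LLM watermarks. Using the location of a rare change to carry information is the principle of matrix embedding in steganography [14]. Our lower bound conditions on past outputs and future states, as in the Gel'fand–Pinsker converse [5]. The new step is a counting argument of Peierls type, which limits how much edited text can reveal about a token still to come.

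### 1.3 Organization of the Paper

Section 2 recalls Gumbel-max and Tr-GoF. Section 3 formulates the problem and defines the decoder. Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Preliminaries

**Watermark embedding.** A *model* assigns a next-token prediction (NTP) distribution $P(\cdot\mid u)$ on a finite vocabulary $\mathcal W$ to each prefix $u$ of length less than $n$. The prompt is part of the model. Along a text $w_{1:n}$ we write $P_{t,w}=P(w\mid w_{<t})$.

For a nonempty prefix $v$, let $U(v)\in(0,1)$ be the keyed hash of its length and its last $m+1$ tokens. We call $E(v)=-\log U(v)$ the *clock* of $v$. The Gumbel-max decoder outputs the token $w$ that minimizes $E(w_{<t}w)/P_{t,w}$.

**Assumption 2.1.** Distinct hash inputs give independent $U(0,1)$ values.

Including the length in the input makes the perfect pseudorandomness condition of [13, Assumption 4.1(a)] hold exactly. Our lower bounds do not use Assumption 2.1.

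**Watermark detection.** The verifier computes the p-values $\mathrm p_t=1-U(w_{1:t})$. They are i.i.d. uniform for any text independent of the key. Sort them increasingly and set $\mathrm p_{(n+1)}=1$. Define $\phi_s$ by $\phi_s(1)=\phi_s'(1)=0$ and $\phi_s''(x)=x^{s-2}$. Let
$$K_s^+(u,v)=v\,\phi_s\!\Big(\frac uv\Big)+(1-v)\,\phi_s\!\Big(\frac{1-u}{1-v}\Big)\quad\text{if }0<v<u<1,$$
and $K_s^+(u,v)=0$ otherwise. Tr-GoF [13] rejects when
$$nS_n^+(s):=n\max_{t:\ \mathrm p_{(t+1)}\ge c_n^+}K_s^+(t/n,\mathrm p_{(t)})\ \ge\ (1+\delta)\log\log n.$$
Throughout, $s\in[-1,2]$ and $\delta>0$ are fixed, and $0\le c_n^+\le1/n$. We use one known result about this test: for i.i.d. uniform p-values, its rejection probability tends to zero ([9, Theorem 3.1]; see [13, Theorem 4.3]).

## 3 Method

### 3.1 Problem Formulation

**Definition 3.1.** A decoder has *depth* $L$ if its proposal $x_t$ at step $t$ is a function of the key, a private random seed, the text $w_{<t}$, and the NTP distributions of all prefixes of length at most $t+L-2$. The law of the key and seed does not depend on the model.

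Such a decoder sees every distribution that could govern positions up to $t+L-1$. Given flags $M\in\{0,1\}^n$, the text is formed sequentially. If $M_t=1$, then $w_t=x_t$. Otherwise $w_t$ is a fresh draw from $P(\cdot\mid w_{<t})$. The decoder is *unbiased* if, for every model and every fixed $M$, the text has the law of the model.

Under *mixture edits*, the flags are i.i.d. $\mathrm{Ber}(\varepsilon)$ and independent of everything else. This is the edit model of [13, Assumption 4.1(b)].

For $0<\Delta\le1/2$ and an integer $1\le k<|\mathcal W|$, let $\mathcal M(\Delta,k)$ be the class of models in which every NTP distribution has top probability $1-\Delta$ and all other probabilities at most $\Delta/k$. The case $k=1$ is [13, Assumption 4.2].

A *test* is a function of the key and the text. Its *risk* is its largest Type I error over texts independent of the key, plus its largest Type II error over $\mathcal M(\Delta,k)$. All parameters may depend on $n$.

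### 3.2 The Rollout Decoder

Fix $L\le m+1$, and break ties for the top token by a fixed order. Call a nonempty prefix *greedy* if its last token is the top token, and a *deviation* otherwise. We assign to each nonempty prefix $v$ a set $C(v)$ of prefixes.

- If $v$ is a deviation, append top tokens to it one at a time. Continue as long as at most $L-1$ tokens are appended, the length is at most $n$, and the product of the appended tokens' probabilities is at least $1/2$. The *rollout* $C(v)$ consists of $v$ and the prefixes so obtained.
- If $v$ is greedy and lies in the rollout of a deviation, set $C(v)=\emptyset$. For any other greedy $v$, set $C(v)=\{v\}$.

**Algorithm 1 (Rollout decoder at step $t$).**

1. For every token $w$ with $P_{t,w}>0$, compute $C_w=C(w_{<t}w)$.
2. Set $T_w=|C_w|\min_{c\in C_w}E(c)$. If $C_w$ is empty, draw a fresh $T_w\sim\mathrm{Exp}(1)$ from the private seed.
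3. Propose $x_t=\arg\min_w T_w/P_{t,w}$.

This decoder has depth $L$. It coincides with Gumbel-max when $L=1$, and also when all top probabilities are below $1/2$.

*Remark 3.1 (Why rollouts help).* Under Gumbel-max, a watermarked token of probability $\Delta$ has a p-value of order $\Delta$. There are about $n\varepsilon\Delta$ such tokens, while the null count of p-values this small fluctuates by $\sqrt{n\Delta}$. Comparing the two gives $q+2p=1$. In Algorithm 1 the same token wins through the smallest of $L$ clocks, so that clock is of order $\Delta/L$. If the text follows the rollout, the verifier reads it. The number of signals keeps its order, and the null fluctuation falls to $\sqrt{n\Delta/L}$.

## 4 Theoretical Guarantees

### 4.1 Detectability

We first bound what any decoder of depth $L$ can achieve. The bound is nonasymptotic.

**Theorem 4.1 (Limit of lookahead).** *Under mixture edits, for every key distribution and every unbiased decoder of depth $L$, every test has risk at least $1-3\sqrt\Psi$. If the test is also told the model, the bound holds with $\min\{n\varepsilon\Delta,n\varepsilon^2k\}$ in place of $\Psi$.*

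The main difficulty is the middle term of (1). A decoder may use overlapping windows and remember its whole past, so the text does not split into independent blocks.

### 4.2 Adaptive Optimality

The rollout decoder matches this bound, and Tr-GoF detects it without knowing $\varepsilon$, $\Delta$, $k$ or $L$.

**Theorem 4.2 (Optimality of rollouts).** *Under Assumption 2.1 and for $L\le m+1$, the rollout decoder is unbiased. Under mixture edits:*

*(a) If $\Psi\to\infty$, a test that counts the p-values below a suitable level has vanishing risk.*

*(b) If $\Psi/\log\log n\to\infty$, Tr-GoF has vanishing risk.*

Thus the text length needed for risk at most $0.1$, say, is
$$\max\Big\{\frac1{\varepsilon\Delta},\ \frac1{\varepsilon^2\Delta kL},\ \frac1{\varepsilon^2k}\Big\}$$
up to universal constants. Once $L\ge\min\{1/\Delta,1/(\varepsilon k)\}$, giving the verifier the model and the prompt would save at most a constant factor in the worst case. Substituting powers of $n$ into (1) gives the phase diagram.

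**Corollary 4.1.** *Let $\varepsilon\asymp n^{-p}$, $\Delta\asymp n^{-q}$, $k\asymp n^\alpha$ and $L\asymp n^\ell$. If the left side of (2) exceeds 1, the smallest risk over all unbiased decoders of depth $L$ and all tests tends to 1. If it is less than 1, the risk of Tr-GoF with the rollout decoder tends to 0.*

For example, take $(p,q)=(0.3,0.6)$ and a fixed vocabulary. Every unbiased watermark fails if $\ell<0.2$, and the rollout decoder succeeds if $\ell>0.2$.

For fixed depth, the gain has an exact form.

**Proposition 4.1 (Fixed depth).** *Use the rollout decoder with fixed $L\le m+1$, under Assumption 2.1 and mixture edits. Let every NTP distribution have nonzero entries $1-\Delta$ and $\Delta$. Suppose $\varepsilon,\Delta\to0$ and $n\varepsilon^2\Delta L\to\lambda\in(0,\infty)$. Fix $b>0$, and let $N$ count the p-values at most $r=1-e^{-b\Delta/L}$. Then*
$$\frac{N-nr}{\sqrt{nr}}\ \xrightarrow{d}\ \mathcal N\big((1-e^{-b})\sqrt{\lambda/b},\ 1\big).$$

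For these tests, $n$ tokens at depth $L$ give the same limiting power as $Ln$ tokens of Gumbel-max. The window $m=5$ used in the experiments of [13] allows a limiting factor of six.

### 4.3 Edits That Overwrite Passages

Under mixture edits, a redrawn token is usually the top token, so most edits leave the hash windows intact. We now show that the gain does not depend on this feature.

Under *passage edits*, the decoder generates $x_{1:n}$ with all flags equal to one. The text is cut into passages of length $R$, where $R$ divides $n$. Each passage is kept independently with probability $\varepsilon$. Otherwise it is replaced by the corresponding passage of a human text $h_{1:n}$ that is fixed in advance. The Type II error is now also maximized over $h$.

Let $R\asymp n^\rho$, keep the exponents of Corollary 4.1, and define
$$\Gamma_j=p+\rho+j(q-\rho)+\big(p-j(\alpha+\ell)\big)_+,\qquad j=1,2,\dots$$

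**Theorem 4.3 (Passage edits).** *Suppose $0\le\ell<\rho<q\le1$.*

*(a) If $\min_j\Gamma_j>1$, the smallest risk over all unbiased decoders of depth $L$ and all tests tends to 1.*

*(b) If $\min_j\Gamma_j<1$, then under Assumption 2.1 the rollout decoder with $L\le m+1=o(R)$ admits a test with vanishing risk. If $\Gamma_1<1$, Tr-GoF is such a test.*

Here $\Gamma_1$ is the left side of (2). When $\alpha+\ell\le q-\rho$, it is the smallest $\Gamma_j$, so the two edit models have the same boundary. In particular, $q+2p=1$ remains the limit for bounded depth and a fixed vocabulary.

When $\alpha+\ell>q-\rho$, rare passages with $j\ge2$ deviations can carry most of the evidence. For $(p,q,\rho,\ell,\alpha)=(0.45,0.4,0.35,0.25,0)$, we have $\Gamma_1=1.05$ and $\Gamma_2=0.9$. The watermark is then detected by counting the passages that contain two very small p-values.

## 5 Discussion

The boundary $q+2p=1$ reflects two restrictions together: the verifier does not know the model, and the decoder does not look ahead. Lookahead of depth $L$ recovers a factor $L$ of the loss caused by the first restriction, until that loss is gone, and no decoder recovers a larger order.

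The results are theoretical and have not been tested on LLMs. The power guarantees assume a common top probability, and they do not cover text in which bursts of high entropy interrupt the rollouts. They also need a hash window of at least $L$ tokens, so moving the exponent requires a growing window. Insertions, deletions and repeated windows lie outside our idealized hash model. The test for $j\ge2$ in Theorem 4.3 uses the problem parameters.

Finally, the decoder spends up to $L-1$ extra model evaluations per candidate token. Theorem 4.1 shows that this depth is necessary. Whether this amount of computation is necessary remains open.

# Supplementary Material

## A Proofs of the Theoretical Guarantees

**Notation.** Put $V=k+1$ and $\mu=n\varepsilon\Delta$. Logarithms are natural and $H$ is Shannon entropy. For $X$ with values in a finite set $\mathcal X$, write $D(X\mid Y)=\log|\mathcal X|-H(X\mid Y)$. This is the mean KL divergence of the conditional law of $X$ from the uniform law. It cannot decrease when the conditioning is refined. We write $D(X)$ when there is no conditioning. Index ranges are truncated at the ends of the string.

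### A.1 Proof of Theorem 4.1

The dependence on $L$ comes from the following inequality.

**Lemma A.1.** *Let $y$ be uniform on $\mathbb Z_V^n$, and let $M_1,\dots,M_n$ be i.i.d. $\mathrm{Ber}(\varepsilon)$, independent of $y$. For arbitrary functions $\chi_t$ with values in $\mathbb Z_V$, define recursively*
$$x_t=\chi_t(w_{<t},y_{\le t+L-1}),\qquad w_t=\begin{cases}x_t,&M_t=1,\\ y_t,&M_t=0.\end{cases}$$
*If $\varepsilon VL\le1/2$, then $D(w)\le2\varepsilon^2VL\sum_t\mathbb P(x_t\ne y_t)$.*

*Proof of Theorem 4.1.* Identify $V$ tokens with $\mathbb Z_V$ and draw $a$ uniformly from $\mathbb Z_V^n$. Consider the model whose $t$-th NTP distribution $P_t$, for every prefix, puts mass $1-\Delta$ on $a_t$ and $\Delta/k$ on each other element of $\mathbb Z_V$. It belongs to $\mathcal M(\Delta,k)$.

Let $Q_1$ be the law of the key and the edited text, averaged over $a$. Let $Q_0$ be the law of the key and an independent uniform text. Every test has risk at least $1-\mathrm{TV}(Q_0,Q_1)$.

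Write the fresh draw at step $t$ as $y_t=a_t+\xi_t$, where the $\xi_t$ are i.i.d. and independent of $a$, the flags, the key and the seed. The proposal $x_t$ is independent of $M_t$ and equals $w_t$ when $M_t=1$. Unbiasedness therefore gives $x_t\sim P_t$ given $a$. In particular, proposals lie in $\mathbb Z_V$ almost surely, and
$$\mathbb P(x_t\ne y_t\mid a)\le2\Delta.\tag{3}$$

We bound the distance in three ways. First, the key and $y$ have joint law $Q_0$, so
$$\mathrm{TV}(Q_0,Q_1)\le\mathbb P(w\ne y)\le2n\varepsilon\Delta.\tag{4}$$

Second, condition on $a$, the key and the seed, and compare the law of $w$ with $\prod_tP_t$. Given $w_{<t}$, the next token has law $(1-\varepsilon)P_t+\varepsilon\delta_{x_t}$. Its $\chi^2$ divergence from $P_t$ is $\varepsilon^2(1/P_{t,x_t}-1)$, which has mean $\varepsilon^2k$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and data processing give
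$$\mathrm{KL}(Q_1\|Q_0)\le n\varepsilon^2k.\tag{5}$$

Third, condition on the key, the seed and $\xi$. Then $y$ is uniform, and $x_t$ is a function of $w_{<t}$ and $y_{\le t+L-1}$. If $\varepsilon VL\le1/2$, then Lemma A.1, convexity and (3) give
$$\mathrm{KL}(Q_1\|Q_0)\le4n\varepsilon^2\Delta VL\le8n\varepsilon^2\Delta kL.$$
If $\varepsilon VL>1/2$, then $\varepsilon kL>1/4$, and (4) gives $\mathrm{TV}\le8n\varepsilon^2\Delta kL$.

Using $\mathrm{TV}^2\le\mathrm{KL}/2$ and $\mathrm{TV}^2\le\mathrm{TV}$, we obtain $\mathrm{TV}^2\le8\Psi$. This proves the first claim. The arguments for (4) and (5) hold for each fixed $a$, with $y$ as the null text, which proves the second. ∎

*Proof of Lemma A.1.* Let $W_t=(w_{<t},y_{>t})$. Replacing the coordinates of $y$ by those of $w$ one at a time gives
$$D(w)=H(y)-H(w)=\sum_{t=1}^n\big[H(y_t\mid W_t)-H(w_t\mid W_t)\big].\tag{6}$$
Fix $t$ and a value of $W_t$. Let $\nu_y,\nu_x,\nu_w$ be the conditional laws of $y_t,x_t,w_t$.

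*Step 1: $\nu_y$ is nearly uniform.* We have $\nu_y(v)\propto Z(v)$, where $Z(v)$ is the sum over $y_{<t}$, with $y_t=v$, of $\prod_{i<t}\pi_i(y)$, and
$$\pi_i(y)=(1-\varepsilon)\mathbf 1\{w_i=y_i\}+\varepsilon\mathbf 1\{w_i=\chi_i(w_{<i},y_{\le i+L-1})\}.$$
Call $i<t$ a *mismatch* if $y_i\ne w_i$. Then $\pi_i\le\varepsilon$ at a mismatch, and $1-\varepsilon\le\pi_i\le1$ elsewhere.

Fix $v,v'$ and a string $y$ in the sum for $Z(v)$. Start at $t_0=t$. Move repeatedly to the nearest mismatch on the left, as long as it is at distance at most $L-1$. This gives a chain $t_0>t_1>\dots>t_j$ with $j\ge0$. Obtain $\hat y$ from $y$ by setting coordinate $t$ to $v'$ and coordinates $t_1,\dots,t_j$ to their values in $w$. Then $\hat y$ is a string in the sum for $Z(v')$.

For $i\le t_j-L$, the factor $\pi_i$ reads no changed coordinate, so $\pi_i(y)=\pi_i(\hat y)$. At most $(j+1)(L-1)$ indices satisfy $t_j-L<i<t$. Among them $y$ has $j$ mismatches and $\hat y$ has none. With $\eta=(1-\varepsilon)^{L-1}$, it follows that
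$$\prod_{i<t}\pi_i(y)\le\varepsilon^j\eta^{-(j+1)}\prod_{i<t}\pi_i(\hat y).$$
Given $\hat y$ and $j$, the string $y$ is determined by $j$ gaps and $j$ mismatched values. There are at most $(k(L-1))^j$ choices. Summing over $j$ gives
$$Z(v)\le\frac{Z(v')}{\eta-\varepsilon k(L-1)}\le\frac{Z(v')}{1-\varepsilon V(L-1)}.$$
Hence $\min\nu_y\ge(1-\varepsilon V(L-1))\max\nu_y$.

*Step 2: the entropy changes little.* We have $\nu_w=(1-\varepsilon)\nu_y+\varepsilon\nu_x$. Since $\max\nu_y\ge1/V$, this gives $\max\nu_w\le(1+\varepsilon k)\max\nu_y$. Also $\min\nu_w\ge(1-\varepsilon)\min\nu_y$. By Step 1,
$$\min\nu_w\ge(1-\varepsilon VL)\max\nu_w.$$
Any two values of $\log\nu_w$ therefore differ by at most $2\varepsilon VL$. Gibbs' inequality now yields
$$\begin{aligned}H(\nu_y)-H(\nu_w)&\le\sum_v\big(\nu_w(v)-\nu_y(v)\big)\log\nu_w(v)\\&=\varepsilon\,\mathbb E\big[\log\nu_w(x_t)-\log\nu_w(y_t)\mid W_t\big]\\&\le2\varepsilon^2VL\,\mathbb P(x_t\ne y_t\mid W_t).\end{aligned}$$
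Average over $W_t$ and substitute into (6). ∎

### A.2 Proof of Theorem 4.2

The clocks read by the verifier are dependent, but their joint law is explicit.

**Lemma A.2.** *Let $L\le m+1$, and fix any model and any flags. The text produced by the rollout decoder has the law of the model. Each nonempty prefix of the text lies in exactly one of the sets $C_t=C(w_{1:t})$. Given the text, the clocks in these sets are jointly distributed as*
$$E(c)=E'(c)-M_t(1-P_{t,w_t})\min_{c'\in C_t}E'(c'),\qquad c\in C_t,\tag{7}$$
*where the $E'(c)$ are i.i.d. $\mathrm{Exp}(1)$.*

*Proof.* The sets $C(v)$ are disjoint. Indeed, a prefix in the rollout of $v$ has $v$ as its last deviation, and a greedy prefix forms a singleton only when it lies in no rollout. Every nonempty prefix $c$ lies in $C(v)$ for some prefix $v$ of $c$. This proves the second claim.

Fix a string $w_{1:n}$ of positive model probability, and consider all the sets $C(w_{<t}w')$ with $t\le n$ and $P_{t,w'}>0$. An element of such a set has length $e\le t+m$, so it agrees with $w$ in its first $e-m-1$ positions. It is therefore determined by its length and its last $m+1$ tokens. By Assumption 2.1, the clocks of all these elements are i.i.d. $\mathrm{Exp}(1)$. The scores $T_{w'}$ computed along this fixed string are thus i.i.d. $\mathrm{Exp}(1)$ over all steps and candidates.

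The text equals $w_{1:n}$ exactly when each step $t$, run from $w_{<t}$, outputs $w_t$. These $n$ events depend on disjoint families of independent variables, and the $t$-th has probability $P_{t,w_t}$. This proves unbiasedness. It also shows that the families remain independent given the text.

If $M_t=0$, the conditioning does not affect the clocks in $C_t$. If $M_t=1$, the winning score has the law of $P_{t,w_t}\cdot\mathrm{Exp}(1)$. The vector of differences between the clocks in $C_t$ and their minimum is independent of that minimum, so its law is unchanged. This is (7). ∎

*Proof of Theorem 4.2.* Unbiasedness is part of Lemma A.2. Assume $\Psi\to\infty$, so that $\mu\to\infty$ and $n\Delta\to\infty$. All estimates below are uniform over $\mathcal M(\Delta,k)$.

Let $d$ be the largest integer at most $L$ with $(1-\Delta)^{d-1}\ge1/2$. Every rollout that starts at a position $t\le n-d+1$ has $d$ elements, and
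$$\tfrac12\min\{L,1/\Delta\}\le d\le2/\Delta.$$
Set
$$\tau=\max\{\Delta/(kd),\,2/n\},\qquad r=1-e^{-\tau},\qquad N=\#\{t:E(w_{1:t})\le\tau\}.$$
Thus $N$ counts the p-values at most $r$. For large $n$ we have $d\tau\le1/2$, $r\ge1/n$, and
$$\frac{\mu^2}{nr}\ge\min\Big\{n\varepsilon^2\Delta kd,\ \frac{\mu^2}2\Big\}\ge\frac\Psi2.\tag{8}$$

(a) Use the representation (7), and write $E'_t=E'(w_{1:t})$. The flags, the deviation indicators and the $E'_t$ are three independent i.i.d. sequences. The deviation indicators are $\mathrm{Ber}(\Delta)$.

Call $t\le n-d+1$ a *mark* if $M_t=1$, the prefix $w_{1:t}$ is a deviation, and the next $d-1$ tokens are top tokens. Call the mark *effective* if also
$$\tau<\min\{E'_t,\dots,E'_{t+d-1}\}\le1/d.$$
By (7), the smallest clock of an effective mark is at most $\Delta/(kd)\le\tau$, although its $E'$ value exceeds $\tau$. Since $E\le E'$ everywhere,
$$N\ge N_0+N_1,$$
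where $N_0=\#\{t:E'_t\le\tau\}\sim\mathrm{Bin}(n,r)$ and $N_1$ is the number of effective marks.

Each $t\le n-d+1$ is an effective mark with probability
$$\varepsilon\Delta(1-\Delta)^{d-1}(e^{-d\tau}-e^{-1})\ge\varepsilon\Delta/10.$$
These events are disjoint at distances less than $d$ and pairwise independent otherwise. Hence $\mathrm{Var}\,N_1\le\mathbb EN_1$, and $\mathbb EN_1\ge(1/10-o(1))\mu$. By (8) and Chebyshev's inequality,
$$\mathbb P(N\ge nr+\mu/20)\to1.\tag{9}$$
Under the null, $N\sim\mathrm{Bin}(n,r)$, and by (8) the same event has vanishing probability. This proves (a).

(b) We first check that $N<n$ with probability tending to one. The sets $C_t$ have at most $d=o(n)$ elements, so the number of them that contain a greedy prefix $c$ of the text diverges in probability. If $C_t=\{c\}$, then $E(c)\ge E'(c)/2$. Otherwise $E(c)\ge E'(c)-E'_t$. In both cases $E(c)>1/2\ge\tau$ with probability at least $0.3$, independently across sets. This proves the claim.

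For $x\ge1$ and $s\ge-1$, we have $\phi_s''(x)\ge x^{-3}$, and hence $\phi_s(x)\ge(x-1)^2/(2x)$. Since $\phi_s\ge0$, it follows that $K_s^+(u,v)\ge(u-v)^2/(2u)$ for $0<v<u<1$.

The index $t=N$ is allowed in $S_n^+(s)$, because $\mathrm p_{(N)}\le r<\mathrm p_{(N+1)}$ and $r\ge c_n^+$. When $nr+\mu/20\le N<n$, we therefore have
$$nS_n^+(s)\ge\frac{(N-nr)^2}{2N}\ge\frac{(\mu/20)^2}{2(nr+\mu/20)}\ge c_0\Psi\tag{10}$$
for a universal $c_0>0$, by (8). The Type II error thus vanishes if $\Psi/\log\log n\to\infty$. The Type I error vanishes by the result quoted in Section 2. ∎

### A.3 Proof of Proposition 4.1

Use the notation of Section A.2 with $\tau=b\Delta/L$. For large $n$ we have $d=L$. Moreover $\mu\to\infty$, $nr\to\infty$ and $\mu/\sqrt{nr}\to\sqrt{\lambda/b}$.

The difference $N-N_0$ counts the positions with $E\le\tau<E'$. There are $(1+o_P(1))\mu$ marks. Given the text and flags, their smallest clocks are counted independently, each with probability $e^{-b\Delta}-e^{-b}$. The remaining contributions are of three kinds.

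- Any other clock of a mark exceeds the smallest by an $\mathrm{Exp}(1)$ variable. These clocks contribute $O(\mu\tau)$ in expectation.
- A flagged greedy singleton is counted only if $\tau<E'\le\tau/(1-\Delta)$. These contribute $O(n\varepsilon\tau\Delta)=O(\mu\tau)$ in expectation.
- The expected number of flagged deviations that are not marks is $O(\mu\Delta+1)$. Each affects at most $L$ clocks.

Hence $N-N_0=(1-e^{-b}+o_P(1))\mu$. The central limit theorem for $N_0$ and Slutsky's theorem finish the proof. ∎

### A.4 Proof of Theorem 4.3

Let $B=n/R$ be the number of passages. There are up to $(Rk)^j$ passages at Hamming distance $j$ from a given one. The next lemma shows that a decoder of depth $L$ can typically send only about $(kL)^j$ of them to it.

**Lemma A.3.** *Let $F:\mathbb Z_V^R\to\mathbb Z_V^R$ be such that $F(a)_t$ depends only on $a_{\le t+L-1}$. Let $f_j(x)$ be the number of $a$ at Hamming distance $j$ from $x$ with $F(a)=x$. For uniform $x$, an integer $j\ge1$ and a real $b\ge1$,*
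$$\mathbb P\big(f_j(x)>(2jbkL)^j\big)\le2jL(RV)^{2j}(2/3)^b.$$

*Proof of Theorem 4.3(a).* Use the random model of Section A.1 and an independent uniform $h\in\mathbb Z_V^n$. Condition on the key and the seed, so that $x$ is a function of $a$. It suffices to show that $\mathbb E\,D(w)\to0$, where $\mathbb E$ averages over the key and the seed. By unbiasedness, without this conditioning $x-a$ has the law of $\xi$.

*Step 1: reduction to single passages.* Superscripts index passages, and $a^{-i}$ denotes all passages of $a$ except the $i$-th. In $D(w)=\sum_iD(w^i\mid w^{<i})$, also condition the $i$-th term on $h^{<i}$ and on which earlier passages were kept.

If $i=1$ or passage $i-1$ was replaced, then $w^{<i}$ is a function of $a^{-i}$, because $L\le R$ for large $n$. The term is then at most $D(w^i\mid a^{-i})$. Otherwise, which happens with probability $\varepsilon$, the term is at most $D(w^i\mid x^{<i})$. By convexity this is at most $\varepsilon D(x^i\mid x^{<i})$. Thus
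$$D(w)\le\sum_{i=1}^BD(w^i\mid a^{-i})+\varepsilon^2D(x).\tag{11}$$
Now $D(x)=H(a\mid x)\le H(x-a)$, so $\mathbb E\,D(x)\le nH(\xi_1)\le n\Delta\log(ek/\Delta)$. Since $2p+q\ge\Gamma_1>1$, the last term of (11) has vanishing mean.

*Step 2: one passage.* Given $a^{-i}$, the map $a^i\mapsto x^i$ satisfies the hypothesis of Lemma A.3. Let $f=\sum_{j\ge0}f_j$, and let $\langle\cdot\rangle$ denote the uniform average over $\mathbb Z_V^R$. The density of $w^i$ with respect to the uniform law is $1+\varepsilon(f-1)$. Therefore
$$D(w^i\mid a^{-i})=\mathbb E_{a^{-i}}\big\langle\psi(\varepsilon(f-1))\big\rangle,\qquad\psi(u)=(1+u)\log(1+u)-u.$$
We use the bounds $\psi(u)\le u^2$ and $\psi(u)\le u\log(1+u)$.

Fix an integer $J\ge1/(q-\rho)$ and put $f_*=\sum_{j>J}f_j$. The number $\langle f_j\rangle$ is the conditional probability of exactly $j$ deviations in the passage. Averaging over $a^{-i}$, the key and the seed gives
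$$\mathbb E\langle f_j\rangle\le(R\Delta)^j,\qquad\mathbb E\langle f_*\rangle\le(R\Delta)^{J+1},\qquad\mathbb E\langle1-f_0\rangle\le R\Delta.$$
Since $f_0\in\{0,1\}$, the sets $\{f=0\}$ contribute at most $B\varepsilon^2R\Delta=n\varepsilon^2\Delta\to0$ to the mean of the sum in (11).

On $\{f\ge1\}$ we have $0\le f-1\le f_1+\dots+f_J+f_*$. The function $u\log(1+u)$ is increasing and convex on $[0,\infty)$, so on this set
$$\psi(\varepsilon(f-1))\le\sum_{j\in\{1,\dots,J,*\}}\varepsilon f_j\log\big(1+(J+1)\varepsilon f_j\big).$$
As $f_*\le V^R$, the term $j=*$ contributes $O(n(R\Delta)^{J+1}\log n)\to0$ in total.

For $j\le J$, apply Lemma A.3 with $b=\log^2n$. The exceptional set has measure smaller than any power of $1/n$, and $f_j\le(Rk)^j$ on it. The total contribution of this term is therefore at most
$$B\varepsilon(R\Delta)^j\log\big(1+(J+1)\varepsilon(2jbkL)^j\big)+o(1)=n^{1-\Gamma_j+o(1)}+o(1),$$
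which tends to zero. ∎

*Proof of Theorem 4.3(b).* Apply Lemma A.2 to the unedited text $x$. Since $L\Delta\to0$, we have $d=L$ for large $n$. Call a position *interior* if its hash window lies within one passage. Call a mark interior if its $L$ positions are interior to one passage.

At interior positions of kept passages, the verifier reads the clocks of $x$. At positions whose window meets no kept passage, it reads the clocks of $h$, which are i.i.d. $\mathrm{Exp}(1)$. The two families may be dependent, so we bound their counts separately.

*The general case.* Fix $j$ with $\Gamma_j<1$ and take $\tau=\Delta/(kL)$. Call a passage a *hit* if at least $j$ of its interior clocks are at most $\tau$, and let $X$ be the number of hits. Under the null, $X\sim\mathrm{Bin}(B,\theta)$ with $\theta\le(R\tau)^j$.

Let $A_i$ be the event that passage $i$ of $x$ has exactly $j$ deviations, that all of them are effective interior marks, and that all its interior $E'$ values exceed $\tau$. These events are independent. Since $m=o(R)$ and $R\Delta\to0$,
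$$\mathbb P(A_i)=(1+o(1))\frac{\big((1-e^{-1})R\Delta\big)^j}{j!}.$$

Under the alternative, $X\ge X^h+X^0+X^1$. Here $X^h$ counts the replaced passages that are hits, $X^0$ counts the kept passages that would be hits with the clocks $E'$, and $X^1$ counts the kept passages in which $A_i$ occurs. Given the set of kept passages, $X^h$ and $X^0$ are each binomial. Hence
$$X^h+X^0=B\theta+O_P(\sqrt{B\theta}).$$
The variable $X^1$ is binomial with mean $\beta\asymp B\varepsilon(R\Delta)^j$, and $\beta^2/(B\theta)\gtrsim\beta\varepsilon(kL)^j$. The condition $\Gamma_j<1$ makes both $\beta$ and $\beta\varepsilon(kL)^j$ diverge. By Chebyshev's inequality, rejecting when $X\ge B\theta+\beta/2$ has vanishing risk.

*Tr-GoF when $\Gamma_1<1$.* Now $\Psi\asymp n^{1-\Gamma_1}$. Take $\tau,r,N$ as in Section A.2, so that $r\le\tau\le\Delta$ for large $n$. Then $N\ge N^h+N^0+N^1$, where

- $N^h$ counts the clocks at most $\tau$ at positions whose window meets no kept passage;
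- $N^0$ counts the interior positions of kept passages with $E'\le\tau$;
- $N^1$ counts the effective interior marks in kept passages.

The first two counts omit at most $2m$ positions per kept passage, hence $o_P(n\varepsilon)$ positions in all. With (8), this gives $N^h+N^0=nr+o_P(\mu)$.

The count $N^1$ has mean at least $(1/10-o(1))\mu$. It is a sum of $B$ independent terms, each with second moment at most $\varepsilon(R\Delta+(R\Delta)^2)$, so its variance is $O(\mu)$. Thus (9) holds.

Finally, except with probability $R\Delta\to0$, the clock at position $R$ is either a clock of $h$ or at least $E'_R/2$. Since $\tau\to0$, we have $N<n$ with probability tending to one. Inequality (10) completes the proof. ∎

*Proof of Lemma A.3.* For $z\in\mathbb Z_V^R$, let $e(z)$ be its last nonzero position, with $e(0)=0$. Call $z$ *admissible* for $x$ if $F(x-z)$ agrees with $x$ on the positions $1,\dots,e(z)$. Then $f_j(x)$ is at most the number of admissible $z$ with $j$ nonzero entries.

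Split the support of $z$ into *clusters*, which are maximal groups whose consecutive gaps are at most $L-1$. If $z$ is admissible and $z'$ is obtained by deleting its last cluster, then $z'$ is admissible. Indeed, $x-z$ and $x-z'$ agree up to position $e(z')+L-1$ when $z'\ne0$, and the zero vector is always admissible. We may therefore count admissible vectors one cluster at a time.

Fix $z'$ and a cluster shape $\sigma$ with $i$ nonzero entries. Let $\sigma_t$ be this shape placed to start at $t$. Consider the values of $t$ for which $\sigma_t$ fits in the string and forms a new last cluster after $z'$. Let $I_t(x)$ indicate that $z'+\sigma_t$ is admissible for $x$. This indicator depends only on $x_{\le t+iL-1}$.

If $I_t(x+\sigma_t)=1$, then $t$ is the first nonzero position of $F(x-z')-x$. Hence $\sum_tI_t(x+\sigma_t)\le1$. For $t>u$, adding $\sigma_t$ preserves the conditional law of $x$ given $x_{\le u}$. It follows that
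$$\mathbb E\Big[\sum_{t>u}I_t(x)\ \Big|\ x_{\le u}\Big]\le1\qquad\text{for all }u\ge0.\tag{12}$$

Let $S$ be the sum of the $I_t$ over one residue class modulo $iL$. We use the standard moment argument of Kac and Khas'minskii. Write $\binom Sg=\sum_{t_1<\dots<t_g}I_{t_1}\cdots I_{t_g}$, and sum out $t_g$ using (12) with $u=t_{g-1}+iL-1$. Repeating this gives $\mathbb E\binom Sg\le1$ for every $g$. Thus
$$\mathbb E(3/2)^S=\sum_{g\ge0}2^{-g}\,\mathbb E\binom Sg\le2.$$
By Markov's inequality and a union bound over the residue classes,
$$\mathbb P\Big(\sum_tI_t>iLb\Big)\le2iL(2/3)^b.$$

There are at most $(RV)^{2j}$ pairs $(z',\sigma)$ with at most $j$ nonzero entries in total. Outside an event of the probability stated in the lemma, we therefore have $\sum_tI_t\le iLb$ for all of them.

There are at most $k^iL^{i-1}$ shapes with $i$ nonzero entries. Each $z'$ then has at most $ib(kL)^i\le(jbkL)^i$ admissible extensions by a cluster of size $i$. Multiplying over clusters and summing over the $2^{j-1}$ sequences of cluster sizes gives $f_j(x)\le(2jbkL)^j$. ∎
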